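# The Worst-Case Single-Target Leakage of the Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model, each of $n$ users randomizes one of $k$ possible values with an $\epsilon$-locally differentially private ($\epsilon$-LDP) mechanism, and the reports are released in random order. Jurado, Gonze, Alvim and Palamidessi used quantitative information flow (QIF) to find the probability of guessing one user's value. Their theorems cover one mechanism, $k$-ary randomized response ($k$-RR), and one adversary, who knows none of the values.

In this paper, we determine the worst case over all $\epsilon$-LDP mechanisms and all knowledge about the other users. For fixed $\epsilon$ and $k\to\infty$, uniformly in $n$, the guessing probability is $\frac1k\big(1+(1+o(1))\Lambda_\epsilon(\frac{\ln k}{n})\big)$, where $\Lambda_\epsilon$ is the value of a convex program on two bits. When $n\gg\ln k$, this equals $\frac1k+(1+o(1))\frac{\sigma_\epsilon}{k}\sqrt{2\ln k/n}$, with an explicit $\sigma_\epsilon$ whose formula changes at $\epsilon=\ln 3$. The uninformed adversary already attains this value. We also give bounds that are tight up to an absolute constant for every $n$, $k$ and $\epsilon$. Finally, we extend the known $k$-RR formula to adversaries who know any number of the other values.

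**Index Terms:** quantitative information flow, Bayes vulnerability, local differential privacy, shuffle model

## I. Introduction

Under local differential privacy, users randomize their own data and need not trust the collector. The shuffle model [1], [2] also hides which user sent which report. Most analyses of this model measure how well two adjacent datasets can be told apart. Quantitative information flow [3] asks instead how often a concrete attack succeeds.

Jurado et al. [4] studied the attack in which the adversary has one try at the value of a target individual. They considered $k$-RR with probability $p$ of a truthful report, and an *uninformed adversary*, whose prior on datasets is uniform. They expressed her probability of success through the maximum load of $n$ balls in $k$ bins, and concluded that for $n\ge k\ln k$ it equals

$$\frac1k+\Theta\Big(\sqrt{\frac{\ln k}{kn}}\Big)\,\frac{kp-1}{k-1}.\tag{1}$$

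They treated the *strong adversary*, who knows all the other values, numerically and for $k=2$. Su, Cheng and Wang [5] later noted two gaps: other mechanisms were not understood even for the uninformed adversary, and the strong adversary was not understood even for $k$-RR.

In this paper, we remove both restrictions and find the leading constant. For fixed $\epsilon$, $k\to\infty$ and $n/\ln k\to\infty$, the largest probability of success over all $\epsilon$-LDP mechanisms is, for either adversary,

$$\frac1k+(1+o(1))\frac{\sigma_\epsilon}{k}\sqrt{\frac{2\ln k}{n}},\qquad
\sigma_\epsilon=\begin{cases}\frac12\sinh\epsilon,&\epsilon\le\ln3,\\[4pt] \dfrac{e^\epsilon-1}{1+\sqrt{e^\epsilon+1}},&\epsilon\ge\ln 3.\end{cases}\tag{2}$$

### A. Contribution

- We bound the leakage of every $\epsilon$-LDP mechanism against both adversaries, for all $n$, $k$ and $\epsilon$. We construct a mechanism that meets the bound up to a factor $1+o(1)$ (Theorem 4).
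- We derive (2), and we show that for fixed $\epsilon$ and large $k$ the worst-case advantage vanishes exactly when $\ln k=o(n)$ (Proposition 5 and Corollary 6).
- We determine the worst case for the strong adversary up to an absolute constant, with no restriction on the parameters (Theorem 7).
- For $k$-RR, we treat an adversary who knows any number $m$ of the other values. Our upper and lower bounds differ by a factor $(k-2)/(k-1)$, and $m=0$ gives the formula of [4] (Theorem 8).

### B. Related Work

The closest work is [4]. Su et al. bound the probability of locating the target's report [5] and the mutual information about her value [6]. Gonze et al. [7] compute Bayes capacities of standard protocols in the local model.

Privacy amplification by shuffling has been studied by Balle et al. [8], Feldman et al. [9], and Takagi and Liew [10], among others. An $(\epsilon',\eta)$-differentially private release limits the guessing probability to $e^{\epsilon'}/k+\eta$. Hence [9] already gives the order of the upper bound in (2), apart from the argument of the logarithm. This argument gives neither the constant, nor a lower bound, nor the behavior when $\ln k$ is comparable to $n$. Shvets [11] studies pairs of values in growing alphabets, where the extremal variance of a likelihood ratio is $(e^\epsilon-1)^2/e^\epsilon$. Our $\sigma_\epsilon^2$ is strictly smaller, by a factor that tends to $4$ as $\epsilon\to0$.

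Our proofs use several known tools: staircase mechanisms [12], [13], the privacy blanket and the likelihood ratio of a shuffled sample [8] (see also [5], [11]), and mutual-information bounds on selection bias [14], [15]. The lower bound adapts the covering argument of rate-distortion theory to a variant of unary encoding [16].

### C. Plan of the paper

Section II fixes notation and Section III sets up the model. Section IV treats the worst local mechanism, and Section V returns to $k$-RR. Sections VI and VII discuss the results. All proofs are in the Appendix.

## II. Preliminaries

### A. QIF

A channel $\mathsf C$ is a stochastic matrix from secrets $x$ to outputs $y$. For a prior $\pi$ and a gain function $g\ge0$, the prior and posterior vulnerabilities are

$$V_g(\pi)=\max_w\sum_x\pi_xg(w,x),\qquad V_g[\pi\triangleright\mathsf C]=\sum_y\max_w\sum_x\pi_x\mathsf C_{x,y}g(w,x).$$

The posterior divided by the prior vulnerability is the multiplicative leakage. It never exceeds the Bayes capacity $\sum_y\max_x\mathsf C_{x,y}$ [3].

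### B. Local Differential Privacy (LDP)

Let $\mathcal K$ be a set of $k\ge2$ values, let $\epsilon>0$, and write $\alpha=e^\epsilon$. A local mechanism $\mathsf R$ is a channel from $\mathcal K$ to a finite set $\mathcal Y$, with rows $R_x$. It is $\epsilon$-LDP if $R_x(y)\le\alpha R_{x'}(y)$ for all $x,x',y$. We always discard outputs of probability zero.

### C. $k$-ary Randomized Response ($k$-RR)

For $p\in[1/k,1]$, put $\lambda=(kp-1)/(k-1)$. The $k$-RR mechanism copies its input with probability $\lambda$, and otherwise outputs a uniform element of $\mathcal K$. It is $\epsilon$-LDP when $p=\alpha/(\alpha+k-1)$.

### D. Shuffler

A uniformly permuted list of reports leaks exactly as much as its histogram [4]. We write $\mathsf{RS}$ for the channel that applies $\mathsf R$ independently to each entry of a dataset $(x_0,\dots,x_{n-1})$ and outputs the histogram of the reports.

## III. QIF model for general local mechanisms and shuffling

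The target is individual $0$. We use the single-target gain function of [4]: $g_{\rm T}(w,x)$ is $1$ if $x_0=w$ and $0$ otherwise.

**Definition 1** (Advantage). Let $\rho$ be any distribution on $\mathcal K^{n-1}$. Let $\pi$ be the prior under which $x_0$ is uniform and, independently, $(x_1,\dots,x_{n-1})\sim\rho$. The *advantage* is

$$A(\mathsf R,\rho)=k\,V_{g_{\rm T}}[\pi\triangleright\mathsf{RS}]-1.$$

We write $A_{\rm un}$ for its supremum over $\epsilon$-LDP mechanisms when $\rho$ is uniform. We write $A_{\rm st}$ for its supremum over $\epsilon$-LDP mechanisms and point masses $\rho$.

These two quantities describe the uninformed and the strong adversary. The advantage is convex in $\rho$, so $A_{\rm st}$ is also the supremum over all $\rho$. Together with the LDP condition, this gives $A_{\rm un}\le A_{\rm st}\le\alpha-1$.

The number $1+A(\mathsf R,\rho)$ is the Bayes capacity of the channel from $x_0$ to the histogram. Our upper bounds therefore also limit the multiplicative leakage for every nonnegative gain function on $x_0$ and every prior on $x_0$, provided $x_0$ is independent of the other values.

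**Proposition 2** (Advantage when the other values are i.i.d.). *Let $\mathsf R$ be $\epsilon$-LDP. Suppose that the other values are i.i.d., and that each of their reports has distribution $Q$. Then the advantage is*

$$A[Q]:=\mathbb E\max_{w\in\mathcal K}\frac1n\sum_{i=1}^n\frac{R_w(Y_i)}{Q(Y_i)}-1,\qquad Y_1,\dots,Y_n\ \text{i.i.d.}\sim Q.$$

This is a form of the known likelihood-ratio identity. It covers the uninformed adversary, for whom $Q$ is the average row $\bar R$. It also covers a strong adversary who knows that everyone else holds the same value.

## IV. Single-target leakage of the worst local mechanism

### A. Leakage formulas

In the worst case, each report marks every value with a bit, and the report is $\alpha$ times more likely under marked values than under unmarked ones. Let $u$ be the bit of the sender's value and $v$ the bit of a candidate guess. Their likelihood ratio is $z(u,v)=\alpha^{v-u}$. Below, $D$ denotes relative entropy in nats.

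**Definition 3** (Leakage curve). A pair $(P,P')$ of distributions of $(u,v)\in\{0,1\}^2$ is *admissible* if $\mathbb E_Pz=1$ and $u$ has the same law under $P$ and $P'$. For $r\ge0$,

$$\Lambda_\epsilon(r)=\max\{\mathbb E_{P'}z-1:\ (P,P')\text{ admissible},\ D(P'\|P)\le r\}.$$

The objective is linear and the feasible set is convex and compact. Our main result is that this curve governs the worst case.

**Theorem 4** (Worst-case single-target leakage). *Let $n\ge1$, $k\ge2$ and $\epsilon>0$. Put $r=(\ln k)/n$ and $\delta=\min\{\ln k,\,n/\alpha\}^{-1/4}$. Then*

$$\Big(1-300\delta-\frac\alpha k\Big)\Lambda_\epsilon(r)\ \le\ A_{\rm un}\ \le\ \Lambda_\epsilon(r),$$

$$(1-300\delta)\,\Lambda_\epsilon(r)\ \le\ A_{\rm st}\ \le\ \Big(1+\frac{10(\alpha-1)}{\sqrt{\alpha n}}\Big)\Lambda_\epsilon(r).$$

Intuitively, a guess carries at most $\ln k$ nats about the $n$ reports, which is $r$ nats per report. Choosing the guess after seeing the reports moves the law of $(u,v)$ from $P$ to some $P'$ within this budget. The choice cannot move the law of $u$, which is common to all guesses. This is why the constant is smaller than the one for pairs of values.

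The strong adversary needs one more step, because the other reports need not be identically distributed. We let each individual in turn play the role of the target, and show that this changes the advantage by a small fraction of $\Lambda_\epsilon(r)$.

### B. Asymptotic Bounds

**Proposition 5** (Shape of the leakage curve). *With $\sigma_\epsilon$ as in (2), for all $r\ge0$,*

$$\sigma_\epsilon\sqrt{2r}-(\alpha-1)r\ \le\ \Lambda_\epsilon(r)\ \le\ \sigma_\epsilon\sqrt{2r}+\tfrac13(\alpha-1)r.$$

*Moreover, $\Lambda_\epsilon(r)\to\alpha-1$ as $r\to\infty$.*

**Corollary 6** (Sharp asymptotics). *Let $k\to\infty$.*

1. *If $\epsilon$ is fixed, then $A_{\rm un}$ and $A_{\rm st}$ both equal $(1+o(1))\Lambda_\epsilon((\ln k)/n)$, uniformly in $n\ge1$. They tend to $0$ if and only if $\ln k=o(n)$. They tend to $\alpha-1$ if $n=o(\ln k)$.*
2. *If $\epsilon$ varies arbitrarily and $n/(\alpha\ln k)\to\infty$, then $A_{\rm st}=(1+o(1))\sigma_\epsilon\sqrt{2\ln k/n}$. The same holds for $A_{\rm un}$ if also $\alpha=o(k)$.*

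The lower bounds of Theorem 4 converge slowly, and are informative only when $\ln k$ and $n/\alpha$ are very large. The next result covers all parameters at the cost of a constant factor. In *optimized unary encoding* [16], the report consists of $k$ independent bits. The bit of the true value has mean $1/2$, and the others have mean $1/(\alpha+1)$.

**Theorem 7** (Worst-case leakage for all parameters). *Let $B_1,\dots,B_k$ be independent $\mathrm{Bin}(n,\frac1{\alpha+1})$ variables, and let*

$$U=\Big(\alpha-\frac1\alpha\Big)\Big(\frac{\mathbb E\max_wB_w}{n}-\frac1{\alpha+1}\Big).$$

*For all $n\ge1$, $k\ge2$ and $\epsilon>0$,*

$$\frac{k-1}{2k}\,U\ \le\ A_{\rm st}\ \le\ \frac{e}{e-1}\cdot\frac{k}{k-1}\,U.$$

*The lower bound holds for optimized unary encoding.*

### C. Analyses of leakage behavior

The upper bounds are useful at practical sizes. Take $\epsilon=\ln3$, $k=1000$ and $n=10^4$, so that $\sigma_\epsilon=2/3$. Theorem 4 and Proposition 5 give $A_{\rm un}<0.026$ and $A_{\rm st}<0.029$. Thus no such mechanism raises the chance of a correct guess by a factor above $1.029$. Without the shuffler, the factor can be almost $3$.

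For fixed $\epsilon$, formula (1) corresponds to an advantage of order $\sqrt{\ln k/(kn)}$. The worst case is larger by a factor of order $\sqrt k$, so (1) cannot be used as an estimate for other mechanisms.

## V. Single-target leakage of $k$-RR against an informed adversary

Let $f(j)$ be the expected fraction of balls in the fullest bin, minus $1/k$, when $j$ balls are thrown uniformly into $k$ bins. The exact formula of [4] behind (1) is $1/k+\lambda f(n)$.

Now suppose that the adversary knows $m$ of the other values, where $0\le m\le n-1$, and has a uniform prior on the rest. Let $V_m$ be her posterior single-target vulnerability under $k$-RR and shuffling, maximized over the $m$ known values.

**Theorem 8** (Posterior single-target vulnerability with $m$ known values). *Let $n'=n-\mathrm{Bin}(m,\lambda)$. For all $n$, $k$, $m$ and $p$,*

$$\frac{k-2}{k-1}\,\lambda\,\mathbb Ef(n')\ \le\ V_m-\frac1k\ \le\ \lambda\,\mathbb Ef(n'),$$

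*with equality on the right when $m=0$. If $k\to\infty$ and $(n-\lambda m)/(k\ln k)\to\infty$, then*

$$V_m=\frac1k+(1+o(1))\,\frac{kp-1}{k-1}\sqrt{\frac{2\ln k}{k(n-\lambda m)}}.$$

Each known value thus removes $\lambda$ of an individual from the crowd. The upper bound is the blanket argument of [8] combined with the formula of [4]. The lower bound shows that this argument is nearly exact for large $k$. It says nothing when $k=2$.

## VI. Discussion

- The number of values matters. For fixed $\epsilon$ and large $k$, shuffling removes the advantage under every mechanism only if $n\gg\ln k$. If $n\ll\ln k$, some mechanism leaks asymptotically as much as LDP alone allows.
- Assuming an uninformed adversary does not improve the worst-case guarantee to first order, provided $k$ is large and $e^\epsilon\ll\min\{n,k\}$.
- Some questions remain open. For bounded $k$, or for $n=O(e^\epsilon)$, our general result determines $A_{\rm st}$ only up to a constant factor. We do not determine $A_{\rm un}$ when $k=O(e^\epsilon)$, and we do not treat priors that correlate the target with the other individuals.

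## VII. Conclusion

We extended the single-target analysis of the shuffle model from $k$-RR and an uninformed adversary to all $\epsilon$-LDP mechanisms and arbitrary knowledge of the other individuals. For large domains, the worst case is given by one curve in $(\ln k)/n$, and we found its leading constant in closed form.

## Appendix: Proofs

We write $\Lambda=\Lambda_\epsilon$ and $\sigma=\sigma_\epsilon$, and $d(\cdot\|\cdot)$ for binary relative entropy. Note that

$$\mathbb E_Pz-1=(\alpha-1)\big(P(0,1)-P(1,0)/\alpha\big),\tag{3}$$

so $\mathbb E_Pz=1$ means $P(1,0)=\alpha P(0,1)$.

### 1) Auxiliary technical results

We regard a report as a histogram of size one, and write $*$ for convolution of signed measures on histograms. For a family of signed measures indexed by $w\in\mathcal W\subseteq\mathcal K$, put

$$\Phi_{\mathcal W}(\nu_w)=\sum_h\max_{w\in\mathcal W}\nu_w(h),\qquad\Phi=\Phi_{\mathcal K}.$$

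This functional is subadditive and positively homogeneous. It does not increase when all $\nu_w$ pass through the same channel, for example when they are convolved with the same distribution. If the histogram of the other reports has law $H$, the advantage is $\Phi(R_w*H)-1$.

**Lemma 9** (Staircase form [12], [13]). *Every $\epsilon$-LDP channel is a post-processing of one with rows $R_x=\mu\,\alpha^{\beta_x}$, where $\mu$ is a positive measure and $\beta_x(y)\in\{0,1\}$. If $\gamma$ is the mass of $\mu$, then $t=\mu(\beta_x=1)$ does not depend on $x$, and*

$$\gamma+(\alpha-1)t=1,\qquad t\le1/\alpha.$$

*Proof.* Let $c(y)$ be the minimum of column $y$. Write its entries as $c(y)(1+(\alpha-1)\theta_x(y))$ with $\theta_x(y)\in[0,1]$. The new outputs are pairs $(y,\beta)$, with one bit $\beta_x$ for each input, and

$$\mu(y,\beta)=c(y)\prod_x\theta_x(y)^{\beta_x}(1-\theta_x(y))^{1-\beta_x}.$$

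Summing $\mu(y,\beta)\alpha^{\beta_x}$ over $\beta$ returns the original entry. Each row has mass one, so $\gamma+(\alpha-1)t=1$. Since $t\le\gamma$, we get $\alpha t\le1$. ∎

**Lemma 10** (Averaged likelihood ratios). *Let $Y_j\sim Q_j$, $1\le j\le m$, be independent, where each $Q_j$ has full support. Let $H_j$ be the convolution of the $Q_l$ with $l\ne j$. For signed measures $\nu_w$ on reports,*

$$\Phi_{\mathcal W}\Big(\frac1m\sum_j\nu_w*H_j\Big)\le\mathbb E\max_{w\in\mathcal W}\frac1m\sum_j\frac{\nu_w(Y_j)}{Q_j(Y_j)},$$

*with equality if all $Q_j$ are equal.*

*Proof.* Consider the measure on tuples with density $\frac1m\sum_j\nu_w(y_j)/Q_j(y_j)$ with respect to $Q_1\times\dots\times Q_m$. The right side is $\Phi_{\mathcal W}$ of this family. The left side is $\Phi_{\mathcal W}$ of its image under the histogram map. If the $Q_j$ are equal, the densities depend only on the histogram, so the map loses nothing. ∎

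**Lemma 11** (Blanket bound, after [8]). *Let $\mathsf R$ be in staircase form, and let $H$ be a convolution of $m-1$ of its rows. Let $\tilde Q$ equal $\mu$ on $\mathcal Y$ and give mass $1-\gamma$ to a new symbol $\perp$, with $\beta_w(\perp)=0$. Put $N_w=\sum_{i=1}^m\beta_w(Y_i)$ for i.i.d. $Y_i\sim\tilde Q$. Then $N_w\sim\mathrm{Bin}(m,t)$ and, for either sign,*

$$\Phi_{\mathcal W}(\pm R_w*H)\le\pm1+\frac{\alpha-1}{m}\,\mathbb E\max_{w\in\mathcal W}\big(\pm(N_w-mt)\big).\tag{4}$$

*In particular, the total variation distance between $R_x*H$ and $R_{x'}*H$ is at most $(\alpha-1)/\sqrt{2\alpha m}$.*

*Proof.* If $\gamma=1$, all rows coincide and the claim is trivial. Otherwise write the $l$-th factor of $H$ as $\mu+(1-\gamma)L_l$, where $L_l$ is a distribution. Given a histogram with $j$ copies of $\perp$, choose a uniform $j$-subset of the $m-1$ factors, and replace the copies by independent samples from the corresponding $L_l$. This channel sends $R_w*\tilde Q^{*(m-1)}$ to $R_w*H$ for every $w$.

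Now apply Lemma 10 with $R_w/\tilde Q=\mathbf 1[y\ne\perp]+(\alpha-1)\beta_w$. The first term does not depend on $w$ and has mean $\gamma=1-(\alpha-1)t$. This gives (4).

For $\mathcal W=\{x,x'\}$, the quantity $\Phi_{\mathcal W}(R_w*H)-1$ is the total variation distance. By (4), it is at most $\frac{\alpha-1}{2m}\mathbb E|N_x-N_{x'}|\le\frac{\alpha-1}{2m}\sqrt{2mt}$, and $t\le1/\alpha$. ∎

**Lemma 12** (Selection bound, after [14], [15]). *Let $Y_1,\dots,Y_m$ be independent, and let $W\in\mathcal K$ be a function of them. Let $J$ be a uniform index and let $\tilde W$ have the law of $W$, with $J$, $\tilde W$ and $(Y_j)_j$ independent. For any maps $\phi_{j,w}$ into a common finite set, the laws $P'$ of $\phi_{J,W}(Y_J)$ and $P$ of $\phi_{J,\tilde W}(Y_J)$ satisfy $D(P'\|P)\le(\ln k)/m$.*

*Proof.* Convexity and data processing give $D(P'\|P)\le\frac1m\sum_jI(Y_j;W)$. By independence, the sum is at most $I(Y_1,\dots,Y_m;W)\le\ln k$. ∎

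**Lemma 13** (Elementary bounds on the curve).

*(a) $\Lambda$ is nondecreasing, and $\Lambda(cr)\le c\Lambda(r)$ for $c\ge1$.*

*(b) If $t\le1/\alpha$ and $d(t'\|t)\le2r$, then $(\alpha-1)(t'-t)\le2\Lambda(r)$.*

*(c) $\Lambda(r)\ge\frac{\alpha-1}4\min\{1,\sqrt{2r/\alpha}\}$.*

*Proof.* (a) Monotonicity is clear. By joint convexity of $D$, the function $\Lambda$ is concave, and $\Lambda(0)=0$.

(b) Let $u$ be a fair bit, with $P(v=1\mid u=0)=t$ and $P(v=0\mid u=1)=\alpha t$. Obtain $P'$ by changing the first conditional probability to $t'$. By (3), this pair is admissible with objective $(\alpha-1)(t'-t)/2$. Its relative entropy is $d(t'\|t)/2\le r$.

(c) Apply (b) with $t=1/(2\alpha)$ and $t'=t+x$, where $x=\frac12\min\{1,\sqrt{2r/\alpha}\}$. Indeed, $d(t'\|t)\le x^2/(t(1-t))\le4\alpha x^2\le2r$. ∎

**Lemma 14** (Changing the distribution of the other reports). *Let $Q,Q'$ be mixtures of rows of an $\epsilon$-LDP mechanism, with $Q'\le cQ$ for some $c>1$. Then $A[Q]\le cA[Q']$.*

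*Proof.* Let $Y_i'\sim Q'$ be i.i.d., and put $Z_{i,w}=(R_w-Q)(Y'_i)/Q'(Y'_i)$. These variables have mean zero. Since $Q/Q'$ has mean one and does not depend on $w$, we have $A[Q']=\frac1n\mathbb E\max_w\sum_iZ_{i,w}$.

Let $\eta_i$ be independent bits of mean $1/c$. Set $Y_i=Y_i'$ if $\eta_i=1$, and otherwise draw $Y_i$ from $(Q-Q'/c)/(1-1/c)$. Then the $Y_i$ are i.i.d. with law $Q$, and

$$\mathbb E[c\eta_iZ_{i,w}\mid Y_i]=R_w(Y_i)/Q(Y_i)-1.$$

Two applications of Jensen's inequality give

$$A[Q]\le\frac cn\,\mathbb E\max_w\sum_i\eta_iZ_{i,w}\le\frac cn\,\mathbb E\max_w\sum_iZ_{i,w}.$$

For the second, condition on $\eta$: the added terms have mean zero and are independent of the others. ∎

**Lemma 15** (Exchangeable maxima). *Let $Z_1,\dots,Z_{j+1}$ be exchangeable with mean zero, and put $g_i=\mathbb E\max_{w\le i}Z_w$. Then $(j-1)g_{j+1}\le jg_j$.*

*Proof.* We have $g_1=0$, and the increments $g_{i+1}-g_i=\mathbb E(Z_1-\max_{2\le w\le i+1}Z_w)_+$ are nonincreasing in $i$. ∎

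### 2) Proofs of Sec. III

**Proof of Proposition 2.** The advantage is $\Phi(R_w*Q^{*(n-1)})-1$. Apply the equality case of Lemma 10. ∎

### 3) Proofs of Sec. IV

**Proof of Theorem 4: upper bounds.** Add $\bar R$ to $\mathsf R$ as an extra row, which preserves the LDP condition. By Lemma 9, we may pass to a staircase form of the enlarged channel. It then suffices to bound $\Phi(R_w*H_0)-1$, where $w$ ranges over $\mathcal K$, $H_0=Q_1*\dots*Q_{n-1}$, and each $Q_j=R_{x_j}$ is a row. For the uninformed adversary, every $Q_j$ is the extra row.

Let $Q_0=R_{x_0}$ be the extra row. For $0\le j\le n-1$, let $H_j$ be the convolution of $Q_0,\dots,Q_{n-1}$ with $Q_j$ omitted. By subadditivity,

$$\Phi(R_w*H_0)\le\Phi\Big(\frac1n\sum_jR_w*H_j\Big)+\frac1n\sum_j\Phi\big(R_w*(H_0-H_j)\big).\tag{5}$$

*Step 1: the main term.* Let $Y_j\sim Q_j$ be independent, and put $\phi_{j,w}=(\beta_{x_j},\beta_w)$, so that $R_w/Q_j=z\circ\phi_{j,w}$. Let $W$ maximize $\sum_jR_w(Y_j)/Q_j(Y_j)$, and take $P,P'$ from Lemma 12. By Lemma 10, the first term on the right of (5) is at most $\mathbb E_{P'}z$.

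Each ratio $R_w(Y_j)/Q_j(Y_j)$ has mean one, so $\mathbb E_Pz=1$. The first coordinate of $\phi_{j,w}$ does not involve $w$, so $u$ has the same law under $P$ and $P'$. Finally, $D(P'\|P)\le r$. Hence the first term is at most $1+\Lambda(r)$.

For the uninformed adversary, and also when $n=1$, all $H_j$ are equal and we are done.

*Step 2: the error terms.* Let $n\ge2$ and $j\ge1$. Write

$$H_0-H_j=(Q_j-Q_0)*H'*H'',$$

where $H'$ has $\lceil n/2\rceil-1$ factors and $H''$ has $m-1$ factors, with $m=\lfloor n/2\rfloor\ge n/3$. The positive and negative parts of $(Q_j-Q_0)*H'$ have the same mass $\tau$. By Lemma 11, $\tau\le(\alpha-1)/\sqrt{\alpha n}$. Neither part depends on $w$, so

$$\Phi\big(R_w*(H_0-H_j)\big)\le\tau\big[\Phi(R_w*H'')+\Phi(-R_w*H'')\big]\le\tau(\alpha-1)\big[(t_+-t)+(t-t_-)\big].$$

The last step is (4), with $t_+=\frac1m\mathbb E\max_wN_w$ and $t_-=\frac1m\mathbb E\min_wN_w$.

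Apply Lemma 12 to the bits $\beta_w$, with $W$ a maximizer or a minimizer of $N_w$. It gives $d(t_\pm\|t)\le(\ln k)/m\le3r$. By Lemma 13(a) and (b),

$$(\alpha-1)(t_+-t)\le2\Lambda(3r/2)\le3\Lambda(r).$$

Since $t_-\le t$, we have $(t-t_-)^2\le2t\,d(t_-\|t)\le6r/\alpha$. By Lemma 13(c),

$$(\alpha-1)(t-t_-)\le\sqrt3\,(\alpha-1)\min\{1,\sqrt{2r/\alpha}\}\le7\Lambda(r).$$

Each error term in (5) is therefore at most $10(\alpha-1)\Lambda(r)/\sqrt{\alpha n}$. ∎

**Proof of Theorem 4: lower bounds.** Advantages are nonnegative, so we may assume $\delta<1/300$. By definition, $\ln k\ge\delta^{-4}$ and $n/\alpha\ge\delta^{-4}$.

*Step 1: a pair with no small atoms.* Let $P^\circ$ have a fair bit $u$, with $P^\circ(v=1\mid u=0)=1/(2\alpha)$ and $P^\circ(v=0\mid u=1)=1/2$. Then $\mathbb E_{P^\circ}z=1$. Take an optimal pair $(P_*,P'_*)$ for $\Lambda(r)$, and put

$$P=(1-\delta)P_*+\delta P^\circ,\qquad P'=(1-\delta)P'_*+\delta P^\circ.$$

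This pair is admissible, and $D(P'\|P)\le(1-\delta)r$. All its atoms are at least $\delta/(4\alpha)$, and $P(u=0)\ge\delta/2$. By Lemma 13(c), its objective satisfies

$$G:=\mathbb E_{P'}z-1=(1-\delta)\Lambda(r)\ge\frac{\alpha-1}{8\delta^2\sqrt{\alpha n}}.\tag{6}$$

*Step 2: typical sequences.* Let $\ell=\ln(P'/P)$. Let $T$ be the set of sequences $(u_i,v_i)_{i=1}^n$ with

$$\sum_i\ell(u_i,v_i)\le(1-\delta/2)\ln k\qquad\text{and}\qquad\frac1n\sum_iz(u_i,v_i)\ge1+(1-\delta)G.$$

We show that $T$ has probability at least $1-140\delta$ under the product measure $P'^n$.

The function $\psi=\ell-1+e^{-\ell}$ is nonnegative, and $\mathbb E_{P'}\psi=D(P'\|P)\le r$. Where $\ell\le2$, we have $\ell^2\le4\psi$. Where $\ell>2$, we have $\ell\le2\psi$, and so $\ell\le8\alpha r/\delta$ by the bound on the atoms. Hence $\mathbb E_{P'}\ell^2\le4r+16\alpha r^2/\delta$. By Chebyshev's inequality, the first condition fails with probability at most

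$$\frac{n(4r+16\alpha r^2/\delta)}{(\delta nr/2)^2}=\frac{16}{\delta^2\ln k}+\frac{64\alpha}{\delta^3n}\le72\delta.$$

By (3), $(\alpha-1)P'(0,1)\le G+(\alpha-1)/\alpha$. Therefore $\mathbb E_{P'}(z-1)^2\le(\alpha-1)G+2(\alpha-1)^2/\alpha$. By Chebyshev's inequality and (6), the second condition fails with probability at most

$$\frac{(\alpha-1)G+2(\alpha-1)^2/\alpha}{n\delta^2G^2}\le8\sqrt{\alpha/n}+128\delta^2\le68\delta.$$

Call $\mathbf u=(u_1,\dots,u_n)$ *good* if $P'^n(T\mid\mathbf u)\ge1/2$. The law of $\mathbf u$ is the same under $P^n$ and $P'^n$. By Markov's inequality, $\mathbf u$ is good with probability at least $1-280\delta$. For good $\mathbf u$, the first condition defining $T$ gives

$$P^n(T\mid\mathbf u)\ge\tfrac12k^{\delta/2-1}.\tag{7}$$

*Step 3: the mechanism.* Call $k'=\lfloor\delta^2k\rfloor$ of the values *special* and the rest *ordinary*. Note that $\delta^2k/2\le k'<k$. A report consists of a bit $u$ and one bit $v_w$ for each special $w$. Put $a=P(v=1\mid u=0)$, and define a distribution $Q$ on reports as follows.

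- Draw $u$ according to $P$.
- If $u=1$, draw the $v_w$ independently from $P(\cdot\mid u=1)$.
- If $u=0$, use a fixed partition of the special values into blocks of size $\lfloor1/a\rfloor$, the last possibly smaller. Independently in each block, set at most one bit to $1$, choosing each member with probability $a$.

Under $Q$, each pair $(u,v_w)$ has law $P$. Let $R_w=Q$ for ordinary $w$, and $R_w=Q\,\alpha^{v_w-u}$ for special $w$. These rows have mass one because $\mathbb E_Pz=1$. At each report, all ratios $R_w/Q$ lie in $\{\alpha^{-u},\alpha^{1-u}\}$. So $\mathsf R$ is $\epsilon$-LDP.

*Step 4: the strong adversary.* Let all other individuals hold an ordinary value. By Proposition 2, the advantage is $A[Q]=\mathbb E\max_wS_w-1$. Here $S_w=1$ for ordinary $w$, and $S_w=\frac1n\sum_iz(u_i,v_{i,w})$ for special $w$.

We use the following facts from [17]. Multinomial counts are negatively associated. Negative association is preserved by subfamilies, independent unions, and increasing functions of disjoint sets of variables. It implies $\Pr(\text{all }X_w<x)\le\prod_w\Pr(X_w<x)$.

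Given $\mathbf u$, the bits $v_{i,w}$ are therefore negatively associated, and so are the special $S_w$. For good $\mathbf u$, (7) shows that they all lie below $1+(1-\delta)G$ with probability at most

$$\exp\big(-\tfrac12k'k^{\delta/2-1}\big)\le\exp\big(-\tfrac14\delta^2k^{\delta/2}\big)\le\exp\big(-\tfrac18\delta^3\ln k\big)\le e^{-1/(8\delta)}\le8\delta.$$

Since $\max_wS_w\ge1$ always,

$$A_{\rm st}\ge A[Q]\ge(1-288\delta)(1-\delta)G\ge(1-290\delta)\Lambda(r).$$

*Step 5: the uninformed adversary.* We have $\bar R/Q=1+\frac1k\sum_{w\text{ special}}(\alpha^{v_w-u}-1)$. This is at most $1$ when $u=1$. When $u=0$, the number of bits equal to $1$ is at most the number of blocks, which is at most $2ak'+1$. Also $\alpha a=P(1,0)/P(u=0)\le2/\delta$. Hence $\bar R\le(1+4\delta+\alpha/k)Q$. By Lemma 14,

$$A_{\rm un}\ge A[\bar R]\ge\frac{(1-290\delta)\Lambda(r)}{1+4\delta+\alpha/k}\ge\Big(1-294\delta-\frac\alpha k\Big)\Lambda(r).\qquad∎$$

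**Proof of Proposition 5.** We first show that

$$\max\{\mathbb E_P\mathrm{Var}_P(z\mid u):\ \mathbb E_Pz=1\}=\sigma^2.\tag{8}$$

Put $s=P(u=0)$ and $t=P(0,1)$. Then $P(1,0)=\alpha t$, and the constraints are $0\le t\le s\le1-\alpha t$. If $s\in\{0,1\}$, the variance is zero. Otherwise it equals $(\alpha-1)^2F$, where

$$F=\Big(t-\frac{t^2}s\Big)+\Big(\frac t\alpha-\frac{t^2}{1-s}\Big).$$

Since $1/s+1/(1-s)\ge4$, we have $F\le t(1+1/\alpha)-4t^2\le(\alpha+1)^2/(4\alpha)^2$. Equality holds at $s=1/2$, $t=(\alpha+1)/(8\alpha)$, which is feasible when $\alpha\le3$. This gives the value $\sigma=(\alpha^2-1)/(4\alpha)=\frac12\sinh\epsilon$.

For $\alpha\ge3$, let $a=1/(1+\sqrt{\alpha+1})$. Then $1-2a=\alpha a^2$ and $a\ge1/\alpha$. Put $b=\alpha t/(1-s)\in[0,1]$. From $t^2/s\ge2at-a^2s$ we obtain

$$F\le a^2s+\alpha a^2t+\frac{(1-s)b(1-b)}{\alpha^2}=a^2s+(1-s)\Big(a^2b+\frac{b(1-b)}{\alpha^2}\Big)\le a^2.$$

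Equality holds at $s=1/\sqrt{\alpha+1}$, $t=as$, where $b=1$. This proves (8).

For an admissible pair, put $\tilde z=z-\mathbb E_P[z\mid u]$. Then $|\tilde z|\le\alpha-1$. The objective equals $\mathbb E_{P'}\tilde z$, because $u$ has the same law under $P$ and $P'$. We may assume $r>0$.

For the upper bound, the variational formula for relative entropy and Bernstein's bound on the moment generating function give, for $0<\theta<3/(\alpha-1)$,

$$\theta\,\mathbb E_{P'}\tilde z\le r+\ln\mathbb E_Pe^{\theta\tilde z}\le r+\frac{\theta^2\sigma^2}{2(1-\theta(\alpha-1)/3)}.$$

Take $1/\theta=(\alpha-1)/3+\sigma/\sqrt{2r}$.

For the lower bound, put $y=(\alpha-1)\sqrt{2r}/\sigma$. The claim is trivial if $y\ge2$. Otherwise let $P$ attain (8), and put $P'=(1+\theta\tilde z)P$ with $\theta=(1-y/2)\sqrt{2r}/\sigma$. Since $|\theta\tilde z|\le y(1-y/2)\le1/2$, this pair is admissible. The inequality $(1+x)\ln(1+x)-x\le\frac12x^2(1+|x|)$, valid for $x\ge-1$, gives

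$$D(P'\|P)\le\tfrac12\theta^2\sigma^2(1+y)=r(1-y/2)^2(1+y)\le r.$$

The objective is $\theta\sigma^2=\sigma\sqrt{2r}-(\alpha-1)r$.

Finally, $\Lambda\le\alpha-1$ because $z\le\alpha$. For $1/2\le s<1$, take $P(1,0)=P'(1,0)=1-s$, $P(0,1)=(1-s)/\alpha$ and $P'(0,1)=s$, and put the remaining mass of $P$ on $(0,0)$. This pair is admissible and has finite relative entropy. Its objective tends to $\alpha-1$ as $s\to1$. ∎

**Proof of Corollary 6.** For part 1, let $n_0=\lceil\sqrt{\ln k}\,\rceil$. Theorem 4 gives the formula uniformly for $n\ge n_0$. At $n=n_0$ we have $r\to\infty$, so $A_{\rm un}$ and $\Lambda(r)$ both tend to $\alpha-1$. Both are nonincreasing in $n$; for $A_{\rm un}$, this holds because adding an independent report is post-processing. Since $A_{\rm un}\le A_{\rm st}\le\alpha-1$ and $\Lambda\le\alpha-1$, all three quantities tend to $\alpha-1$ uniformly for $n\le n_0$. The statements about limits follow from Proposition 5 and Lemma 13(c).

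For part 2, formula (2) gives $\sigma\ge(\alpha-1)/(2\sqrt\alpha)$. The relative error in Proposition 5 is therefore at most $\sqrt{2\alpha r}\to0$. The relative errors in Theorem 4 also tend to $0$. ∎

**Proof of Theorem 7.** Let $M_j(t)=\mathbb E\max_{w\le j}(B_w-nt)$ for independent $B_w\sim\mathrm{Bin}(n,t)$, and let $t_0=1/(\alpha+1)$. Then $U=\frac{\alpha^2-1}{\alpha n}M_k(t_0)$.

*Upper bound.* By Lemmas 9 and 11, the advantage is at most $\frac{\alpha-1}n\mathbb E\max_w(N_w-nt)$. Here the $N_w$ are possibly dependent $\mathrm{Bin}(n,t)$ variables, and we may assume $0<t\le1/\alpha$. For $x\ge0$ and $q=\Pr(N_w-nt>x)$,

$$\Pr\big(\max_wN_w-nt>x\big)\le\min\{1,kq\}\le\frac e{e-1}\big(1-(1-q)^k\big).$$

Integrate over $x$, apply Jensen's inequality to an extra variable $B_{k+1}$, and then use Lemma 15:

$$\mathbb E\max_w(N_w-nt)\le\frac e{e-1}\,\mathbb E\max_{w\le k}(B_w-nt)_+\le\frac e{e-1}M_{k+1}(t)\le\frac e{e-1}\cdot\frac k{k-1}M_k(t).$$

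It remains to replace $t$ by $t_0$. Couple bits $\xi,\xi_0$ of means $t,t_0$ by thresholding one uniform variable. Then $\mathbb E[\xi_0-t_0\mid\xi]=\theta(\xi-t)$, where $\theta=(1-t_0)/(1-t)$ if $t\le t_0$, and $\theta=t_0/t$ otherwise. In both cases $\theta\ge\alpha/(\alpha+1)$. Using this coupling independently for all $nk$ bits, Jensen's inequality gives $M_k(t)\le\frac{\alpha+1}\alpha M_k(t_0)$.

*Lower bound.* Use optimized unary encoding, and let all other individuals hold the value $\kappa$. Then $R_w(y)/R_\kappa(y)=\alpha^{y_w-y_\kappa}$. For $w\ne\kappa$, averaging over the fair bit $y_\kappa$ turns this ratio into $1+\frac{\alpha^2-1}{2\alpha}(y_w-t_0)$. For $w=\kappa$, the ratio is $1$. By Proposition 2 and Jensen's inequality, the advantage is at least

$$\frac{\alpha^2-1}{2\alpha n}\,\mathbb E\max_{w\le k-1}(B_w-nt_0)_+\ge\frac{\alpha^2-1}{2\alpha n}\cdot\frac{k-1}kM_k(t_0).$$

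The last step holds because deleting a uniformly chosen index out of $k$ keeps a maximizer with probability at least $(k-1)/k$. ∎

### 4) Proofs of Sec. V

**Proof of Theorem 8.** Let $C$ be the set of known individuals whose mechanism takes the copying branch, and let $n'=n-|C|$. Given $C$, the remaining $n'$ reports, including the target's, are i.i.d. uniform. Let $(N_w)$ be their histogram. The target's report $y_0$ satisfies $\Pr(x_0=w\mid y_0)=\lambda\mathbf 1[y_0=w]+(1-\lambda)/k$. By exchangeability,

$$\Pr(x_0=w\mid N,C)=\frac1k+\lambda\Big(\frac{N_w}{n'}-\frac1k\Big).$$

The released histogram is a function of $(N,C)$, which gives the upper bound. When $m=0$ it equals $N$, which gives equality.

For the lower bound, let all known values equal $\kappa$. The released count of each $w\ne\kappa$ is then $N_w$. Guessing the most frequent of these values succeeds with probability

$$\frac1k+\lambda\,\mathbb E\max_{w\ne\kappa}\Big(\frac{N_w}{n'}-\frac1k\Big).$$

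Apply Lemma 15 with $j=k-1$, conditionally on $n'$.

For the asymptotic formula, put $\bar n=\mathbb En'=n-\lambda m$. Bernstein's maximal inequality gives

$$f(j)\le\sqrt{\frac{2\ln k}{kj}}+\frac{\ln k}{3j}.$$

Since $n'-1$ is a sum of independent bits,

$$\mathbb E\frac1{n'}=\int_0^1\mathbb E\,x^{n'-1}\,dx\le\int_0^1e^{-(\bar n-1)(1-x)}\,dx\le\frac1{\bar n-1}.$$

By Jensen's inequality and $\bar n/(k\ln k)\to\infty$, we get $\mathbb Ef(n')\le(1+o(1))\sqrt{2\ln k/(k\bar n)}$.

Conversely, Theorem 1 of [18] implies the following. If $k\to\infty$ and $j/(k\ln k)\to\infty$, then for every fixed $c<1$ the maximum load of $j$ balls in $k$ bins exceeds $j/k+c\sqrt{2j\ln k/k}$ with probability $1-o(1)$. The maximum load is never below $j/k$, so $f(j)\ge(1-o(1))\sqrt{2\ln k/(kj)}$ along every such sequence. Since $\mathrm{Var}(n')\le\bar n$, we have $|n'-\bar n|\le\bar n^{2/3}$ with probability $1-o(1)$. As $f\ge0$, the matching lower bound on $\mathbb Ef(n')$ follows. ∎
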